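# Approximate Capacity Region of the Homogeneous Broadcast Erasure Channel at Every Rate of One-Sided State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user broadcast erasure channel with independent links, where one receiver reports its channel state at rate $C_{\sf FB}$ and the other is silent. We show that Vahid's distortion-based outer-bound for a common erasure probability $\delta$ fails whenever $0<C_{\sf FB}<H(\delta)$, and we prove a corrected bound that also covers unequal erasure probabilities. For equal erasure probabilities, the new bound is approximately tight at every feedback rate and along the whole boundary. At least $2/5$ of the gain it allows over time-sharing is achievable, and at least $2/3$ if $\delta\le 1/2$. The fraction tends to one as $\delta\to0$, and also as $C_{\sf FB}\to0$ away from the single-user points. In the same setting, linear codes need $C_{\sf FB}\ge H(\delta)$ to reach the sum-capacity of unlimited feedback.

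## I. Introduction

When packets are short, as in machine-type traffic, acknowledgements consume a significant share of a network's resources. A designer then needs to know how much forward rate a given feedback budget can buy. For the two-user broadcast erasure channel (BEC), the answer is known when there is no feedback and when delayed channel state information (CSI) is complete. This paper addresses the range in between.

We use the model of Vahid [1], in which receiver $\mathsf{Rx}_F$ describes its past erasures over a rate-limited link and receiver $\mathsf{Rx}_N$ sends nothing. Vahid proposed that a distortion-rate function of the state should govern the value of this link. He stated an outer-bound of that form for homogeneous links and asked whether it is tight.

We find that the principle is sound, but that the stated bound excludes achievable rates. Two changes repair it. The two kinds of reconstruction error must be weighted differently, and the feedback budget must be allowed to concentrate on a fraction of the slots. Our main result is that, for homogeneous links, the repaired bound determines the gain from feedback within a constant factor for every erasure probability, feedback rate and boundary point. The factor tends to one in two limits. We also prove that linear codes cannot reach the delayed-CSI sum-capacity with a feedback rate below the entropy of the state. The exact capacity region remains open.

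**Related Literature:** Georgiadis and Tassiulas [2] found the capacity region with delayed CSI from both receivers. Lin, Wang and Vahid [3] showed that complete CSI from one receiver gives the same region. Apart from [1], we know of no outer-bound in the literature for this channel that depends on $C_{\sf FB}$.

Wu and Wigger [4], building on Shayevitz and Wigger [5], gave general inner-bounds with rate-limited feedback and proved a strict gain for unequal erasure probabilities. Our code uses their block-Markov architecture, in which quantized feedback is turned into a common update. Sending the sum of two fresh symbols and later revealing one of them is also a known network coding operation [6], [7]. Our contribution on the coding side is an explicit design whose performance can be compared with a converse at all feedback rates.

The telescoping step in our converse is a form of the Csiszár sum identity, as used in [8]. Statistically equivalent copies of a receiver, which appear in Section VI, are a standard tool; see for instance [9], which asks a minimum-feedback question for the multi-antenna channel.

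## II. Problem Formulation

A transmitter holds independent uniform messages $W_F$ and $W_N$ of rates $R_F$ and $R_N$. In slot $t\in\{1,\dots,n\}$ it sends $X[t]\in\mathbb F_2$, and receiver $i\in\{F,N\}$ observes $S_i[t]$ and $Y_i[t]=S_i[t]X[t]$. The states $S_i[t]\sim\mathcal B(\theta_i)$, with $\theta_i=1-\delta_i\in(0,1)$, are independent of each other and of the messages. The channel is *homogeneous* if $\delta_F=\delta_N=\delta$, and we then write $\theta=1-\delta$.

After slot $t$, $\mathsf{Rx}_F$ delivers a symbol $K[t]\in\mathcal K[t]$ to both other nodes. This symbol is a function of the states $S_F^t$ only, and
$$\sum_{s\le t}\log|\mathcal K[s]|\le tC_{\sf FB}\qquad\text{for all }t. \tag{1}$$
The input $X[t]$ is a function of $(W_F,W_N,K^{t-1})$. Receiver $i$ decodes $W_i$ from $(Y_i^n,S_i^n,K^n)$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing error probability.

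A code is *linear* if the messages are bit vectors and $X[t]=\mathbf a_t\cdot W_F+\mathbf b_t\cdot W_N$ over $\mathbb F_2$, where $\mathbf a_t,\mathbf b_t$ are arbitrary functions of $K^{t-1}$. Its feedback encoder and decoders are unrestricted.

Logarithms are binary, and $H(p)$ is the binary entropy of a number $p$.

## III. Main Results

Let $S\sim\mathcal B(\theta_F)$ be reconstructed by a binary variable $U$ under the distortion measure
$$d(1,0)=\delta_N,\qquad d(0,1)=\theta_N,\qquad d(0,0)=d(1,1)=0.$$
Let $D(\kappa)=\min_{I(S;U)\le\kappa}\mathbb E\,d(S,U)$ be the distortion-rate function, and define
$$\Lambda(\kappa)\triangleq 1-\delta_F\delta_N-D(\kappa)=\max_{I(S;U)\le\kappa}\mathbb E\big[SU+\theta_N(1-U)\big]. \tag{2}$$
The function $\Lambda$ is concave, nonnegative and bounded. Hence $\rho\Lambda(C_{\sf FB}/\rho)$, taken to be $0$ at $\rho=0$, is continuous and nondecreasing in $\rho\ge0$.

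**Theorem 1.** *For all $\delta_F,\delta_N$ and $C_{\sf FB}$, the region $\mathcal C$ is contained in the set $\mathcal C_{\rm out}$ of nonnegative pairs with $\rho_i\triangleq1-R_i/\theta_i\ge0$ and*
$$R_N\le\rho_F\,\Lambda(C_{\sf FB}/\rho_F),\qquad R_F\le\rho_N\,\Lambda(C_{\sf FB}/\rho_N). \tag{3}$$

This is the time-sharing region when $C_{\sf FB}=0$, and the region of [2] when $C_{\sf FB}\ge H(\delta_F)$.

On the homogeneous channel, time-sharing gives sum-rate $\theta$. We therefore call $R_F+R_N-\theta$ the *gain* of a rate pair.

**Theorem 2.** *Let the channel be homogeneous and let $C_{\sf FB}$ be arbitrary. Let $(R_F,R_N)\in\mathcal C_{\rm out}$ have gain $G>0$, and put $u=G/(\theta-\max\{R_F,R_N\})$. Then the pair*
$$\Big(R_F-\tfrac{1-\alpha}{2}G,\ \ R_N-\tfrac{1-\alpha}{2}G\Big), \tag{4}$$
*whose gain is $\alpha G$, belongs to $\mathcal C$ for each of the following values:*

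1. *$\alpha=\dfrac{2(1-\delta)}{2-\delta}$, if $\delta\le1/2$;*
2. *$\alpha=2/5$, for every $\delta$;*
3. *$\alpha=1-6u^{1/5}$, for every $\delta$, whenever this number is positive.*

*Linear codes suffice in each case.*

Part 1 gives $\alpha\ge2/3$. It also shows that (3) captures the gain exactly in the limit $\delta\to0$, uniformly over feedback rates and boundary points. Part 3 gives the same conclusion for fixed $\delta$ as $C_{\sf FB}\to0$, provided the larger rate stays away from $\theta$, because $u\to0$ by (12) below.

For the homogeneous channel we have $\Lambda(\kappa)=\theta+\Delta(\kappa)$, where
$$\Delta(\kappa)\triangleq\max_{I(S;U)\le\kappa}\operatorname{Cov}(S,U).$$
Theorem 1 of [1] asserts that $\beta R_F+R_N\le\beta\theta$ and $R_F+\beta R_N\le\beta\theta$, with
$$\beta=1+\delta\Big(1-\frac{D^*}{\min\{\delta,\theta\}}\Big),\qquad H(D^*)=(H(\delta)-C_{\sf FB})^+,\quad D^*\le\tfrac12. \tag{5}$$
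The inequalities (3) have the same shape, with $\beta$ replaced by $\Lambda(C_{\sf FB}/\rho_i)/\theta$. A correction is indeed needed.

**Corollary 1.** *On the homogeneous channel, the bound of [1] is violated for every $\delta\in(0,1)$ and every $0<C_{\sf FB}<H(\delta)$. For all $C_{\sf FB}$, the sum-capacity $C_\Sigma$ satisfies*
$$\frac{\theta}{1+\theta}\,\Delta\Big(\frac{1+\theta}{\theta}C_{\sf FB}\Big)\le C_\Sigma-\theta\le\frac12\,\Delta(2C_{\sf FB}). \tag{6}$$

For example, take $\delta=0.4$, the value plotted in [1], and $C_{\sf FB}=0.01$. Then (6) gives $0.616\le C_\Sigma\le0.621$, whereas (5) would force $C_\Sigma<0.606$.

One prediction of [1] is that the delayed-CSI sum-capacity is lost as soon as $C_{\sf FB}<H(\delta)$. We establish it for linear codes.

**Theorem 3.** *Let the channel be homogeneous. If a sequence of linear codes with vanishing error probability has sum-rate tending to $2(1-\delta^2)/(2+\delta)$, then $C_{\sf FB}\ge H(\delta)$.*

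As noted in [1], the rate $H(\delta)$ is enough to run an interleaved version of the scheme of [3]. The region (3) already contains this sum-rate point at $C_{\sf FB}=H(\delta)/(2+\delta)$, so linear codes cannot attain $\alpha=1$ throughout Theorem 2. We do not know whether Theorem 3 extends to nonlinear codes.

## IV. Proof of Theorem 1

**Overview:** We turn one receiver's erasure pattern into the other's, one slot at a time. Each exchange is weighted by a conditional entropy, which acts as a reconstruction of $S_F[t]$ from the feedback. Causality confines these weights, on average, to a fraction $\rho_i$ of the slots.

**Derivation:** Fix a sequence of codes with vanishing error probability. We write $\langle z\rangle=\frac1n\sum_t\mathbb E z_t$, and inside these brackets $S$ stands for $S_F[t]$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ hide terms that vanish as $n\to\infty$.

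Let $\mathcal F=\{t:S_F[t]=1\}$ and $\mathcal N=\{t:S_N[t]=1\}$. For a set $A$ of slots, $A_{<t}$ is its part before $t$; similar subscripts are read likewise.

**Step 1:** Once the states are fixed, so is $K^n$, while the messages remain independent and uniform. Taking entropies over the messages only, define
$$\phi(A)=H(X_A\mid W_F),\qquad\psi(A)=H(X_A\mid W_N).$$
These set functions depend on the states only through $K^n$. They are monotone and submodular. Thus $\phi(t|A)\triangleq\phi(A\cup\{t\})-\phi(A)$ lies in $[0,1]$ and is nonincreasing in $A$. For a given $A\subseteq\{1,\dots,t-1\}$ it depends only on $K^{t-1}$. The same holds for $\psi(t|A)$.

For a random set $A$, put $\Phi(A)=\frac1n\mathbb E\phi(A)$ and $\Psi(A)=\frac1n\mathbb E\psi(A)$. For fixed states,
$$I(W_N;X_{\mathcal N})=H(X_{\mathcal N})-\psi(\mathcal N)\le\min\{\phi(\mathcal N),\ |\mathcal N|-\psi(\mathcal N)\},$$
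and similarly for $W_F$. Fano's inequality gives
$$\Phi(\mathcal N)\gtrsim R_N,\quad\Phi(\mathcal F)\lesssim\theta_F\rho_F,\quad\Psi(\mathcal F)\gtrsim R_F,\quad\Psi(\mathcal N)\lesssim\theta_N\rho_N. \tag{7}$$
In particular $\rho_F,\rho_N\ge0$.

**Step 2:** We need a single-letter inequality.

**Claim 1.** *Let $S\sim\mathcal B(\theta_F)$, and let $0\le h\le g\le1$ be random variables such that $g$ is independent of $S$ and $I(S;g,h)\le C_{\sf FB}$. With $q=\mathbb Eg$,*
$$\mathbb E[S(g-h)+\theta_Nh]\le q\,\Lambda(C_{\sf FB}/q).$$

*Proof.* The case $q=0$ is trivial. Let $\xi$ be uniform on $[0,1]$ and independent of $(S,g,h)$. Set $Q=\mathbf 1\{\xi\le g\}$ and $U=\mathbf 1\{\xi>h\}$. The left side equals
$$q\,\mathbb E[SU+\theta_N(1-U)\mid Q=1].$$
Since $Q$ is independent of $S$, the law of $S$ given $Q=1$ is still $\mathcal B(\theta_F)$. Moreover $q\,I(S;U|Q=1)\le I(S;U,Q)\le C_{\sf FB}$. Now apply (2). ∎

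**Step 3:** Define
$$g_t=\phi(t|\mathcal F_{<t}),\qquad h_t=\phi(t|\mathcal F_{<t}\cup\mathcal N_{>t}).$$
Then $0\le h_t\le g_t\le1$. The variable $g_t$ is a function of $S_F^{t-1}$, and $h_t$ is independent of $S_N[t]$. We have $\phi(\mathcal F)=\sum_tS_F[t]g_t$ and
$$\phi(\mathcal F_{<t}\cup\mathcal N_{\ge t})-\phi(\mathcal F_{\le t}\cup\mathcal N_{>t})=(S_N[t]-S_F[t])h_t.$$
The left side telescopes to $\phi(\mathcal N)-\phi(\mathcal F)$. Taking expectations,
$$\Phi(\mathcal F)=\theta_F\langle g\rangle,\qquad\Phi(\mathcal N)=\langle S(g-h)+\theta_Nh\rangle. \tag{8}$$

The pair $(g_t,h_t)$ is a function of $(K^n,S_F^{t-1},S_N^n)$. By the independence of the states,
$$\sum_tI(S_F[t];g_t,h_t)\le\sum_tI(S_F[t];K^n|S_F^{t-1})\le H(K^n)\le nC_{\sf FB}. \tag{9}$$
Hence Claim 1 applies to $(S_F[t],g_t,h_t)$ at a uniformly random slot $t$. By (7) and (8), $q=\langle g\rangle\lesssim\rho_F$. The first inequality of (3) follows.

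**Step 4:** For the second inequality, define
$$g'_t=\psi(t|\mathcal N_{<t}),\qquad h'_t=\psi(t|\mathcal N_{<t}\cup\mathcal F_{>t}).$$
Again $0\le h'_t\le g'_t\le1$. The variable $g'_t$ is independent of both states at time $t$, and $h'_t$ is independent of $S_N[t]$. Telescoping over the sets $\mathcal N_{<t}\cup\mathcal F_{\ge t}$ gives
$$\Psi(\mathcal F)-\Psi(\mathcal N)=\langle(S-\theta_N)h'\rangle. \tag{10}$$
Since $\Psi(\mathcal N)=\theta_N\langle g'\rangle$, we get $\Psi(\mathcal F)=\langle Sh'+\theta_N(g'-h')\rangle$.

The pair $(g'_t,h'_t)$ is a function of $(K^n,\mathcal F_{>t},S_N^n)$, so (9) holds for it with the chain rule run backward in time. Claim 1 with $(g,h)=(g',g'-h')$, together with (7), completes the proof. ∎

## V. Proof of Theorem 2 and Corollary 1

**Overview:** The transmitter sends the sum of a vector meant for $\mathsf{Rx}_F$ and a vector meant for $\mathsf{Rx}_N$, and later reveals one of the two to both receivers. The feedback steers this choice, so that the sums $\mathsf{Rx}_F$ must rely on tend to be those it received well. Step 1 analyzes this code. The remaining steps choose its parameters.

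**Step 1:** Fix a binary $L\times k$ matrix $M$. Let $\mathbf S$ consist of $L$ independent $\mathcal B(\theta)$ variables, and let $r=r(\mathbf S)$ be the rank of the rows of $M$ selected by $\mathbf S$. Let $U$ be a binary variable jointly distributed with $\mathbf S$. Put
$$\bar r=\mathbb Er,\qquad a=\Pr(U=1),\qquad\Gamma=\operatorname{Cov}(r,U),$$
$$m_F=k(1-a)+\mathbb E[rU],\qquad m_N=ka+(1-a)\bar r.$$
Note that $m_F,m_N\le k$ and $m_F+m_N=k+\bar r+\Gamma$.

**Claim 2.** *Let $C_{\sf FB}>0$. Suppose that $\nu>0$ satisfies*
$$\nu L\le1,\qquad\nu I(\mathbf S;U)\le C_{\sf FB},\qquad R'_i\ge\nu m_i\ \ (i=F,N),\qquad R'_F+R'_N=\theta+\nu\Gamma.$$
*Then $(R'_F,R'_N)\in\mathcal C$, and linear codes suffice.*

*Proof.* Put $p_i=R'_i-\nu m_i$, so that $p_F+p_N=\theta-\nu(k+\bar r)$. Since $\mathcal C$ is closed, we may lower $\nu$ slightly, adjust the rates accordingly, and assume that $p_F,p_N>0$ and $\nu I(\mathbf S;U)<C_{\sf FB}$. Fix a small $\epsilon>0$. We use the fact that a uniformly random linear map $\mathbb F_2^{j}\to\mathbb F_2^{j'}$ fails to be injective with probability at most $2^{j-j'}$.

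Transmission takes $B+1$ blocks of $\ell$ slots each. Every block contains $J=\lfloor\nu\ell\rfloor$ disjoint groups of $L$ slots. All random maps below are uniform, mutually independent and known to every node.

*Encoding.* In each of the first $B$ blocks, a random linear map sends $\lfloor\ell(\nu m_F-\epsilon)^+\rfloor$ new bits of $W_F$ to vectors $x_1,\dots,x_J\in\mathbb F_2^k$. Another sends $\lfloor\ell(\nu m_N-\epsilon)^+\rfloor$ new bits of $W_N$ to $y_1,\dots,y_J\in\mathbb F_2^k$. Let $\mathbf z\in\mathbb F_2^\ell$ equal $M(x_j+y_j)$ on group $j$ and zero elsewhere. In the last block, $\mathbf z=0$.

A common word $\mathbf c$ consists of $Jk$ revealed bits from the previous block (zeros in the first block) and $\lfloor\ell(p_i-\epsilon)\rfloor$ further new bits of each $W_i$. The transmitter sends $\mathbf z+P\mathbf c$, where $P$ is a random matrix.

*Feedback.* Let $\mathbf S_j$ be the pattern of $\mathsf{Rx}_F$ on group $j$. Since $\nu I(\mathbf S;U)<C_{\sf FB}$, the covering lemma [10, Ch. 3] gives a list of at most $2^{\ell C_{\sf FB}}$ binary sequences with the following property. The receiver can choose $(U_1,\dots,U_J)$ from the list so that the joint type of the pairs $(\mathbf S_j,U_j)$ converges in probability to the law of $(\mathbf S,U)$.

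The index is sent in the last slot of the block, which respects (1). The next block reveals $y_j$ if $U_j=1$, and $x_j$ if $U_j=0$.

*Decoding the common word.* Up to $o(\ell)$ terms in probability, each receiver sees $\theta\ell$ coordinates of a block. On those coordinates, $\mathbf z$ lies in a known subspace of dimension $\nu\bar r\ell$. The quotient by this subspace has dimension
$$(\theta-\nu\bar r)\ell=(\nu k+p_F+p_N)\ell,$$
which exceeds the length of $\mathbf c$ by at least $2\epsilon\ell$. So with probability tending to one, $P$ induces an injective map into the quotient. The receiver recovers $\mathbf c$ and subtracts $P\mathbf c$.

*Decoding the remaining bits.* Using the next common word, $\mathsf{Rx}_F$ obtains all of $x_j$ when $U_j=0$, and $r(\mathbf S_j)$ independent combinations of $x_j$ when $U_j=1$. This makes $\nu m_F\ell+o(\ell)$ independent combinations.

Likewise, $\mathsf{Rx}_N$ obtains all of $y_j$ when $U_j=1$, and its received combinations of $y_j$ when $U_j=0$. Its erasures are independent of the $U_j$, so it collects $\nu m_N\ell+o(\ell)$ independent combinations.

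The choice of combinations depends only on the states, and not on the random maps. Both receivers therefore decode with probability tending to one. Fix good realizations of the maps, and let $\ell\to\infty$, then $B\to\infty$, then $\epsilon\to0$. ∎

**Step 2:** We record what membership in $\mathcal C_{\rm out}$ implies. For binary $S\sim\mathcal B(\theta)$ and $U$, let $\tau=\Pr(U=1|S=1)-\Pr(U=1|S=0)$. Then $\operatorname{Cov}(S,U)=\delta\theta\tau$. Pinsker's inequality gives
$$I(S;U)\ge\frac{2}{\ln2}\big(\theta(\delta\tau)^2+\delta(\theta\tau)^2\big),\qquad\text{so}\qquad\Delta(\kappa)^2\le\frac{\delta\theta\kappa\ln2}{2}. \tag{11}$$

For the pair in Theorem 2, let $\rho=1-\max\{R_F,R_N\}/\theta$. The smaller rate is $\theta\rho+G$, so (3) gives $\rho>0$ and $G\le\rho\Delta(C_{\sf FB}/\rho)$. Since $G=\theta\rho u$,
$$\theta u\le\Delta(C_{\sf FB}/\rho),\qquad u\le\delta,\qquad C_{\sf FB}\ge\frac{2\theta\rho u^2}{\delta\ln2}. \tag{12}$$
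By Claim 2, the pair (4) belongs to $\mathcal C$ if we find parameters with
$$\nu L\le1,\quad\nu I(\mathbf S;U)\le C_{\sf FB},\quad\nu\Gamma=\alpha G,\quad\nu\max\{m_F,m_N\}\le\theta\rho+\tfrac{1+\alpha}2G. \tag{13}$$
If a value of $\alpha$ is attainable, then so is every smaller positive value.

We also use the following bound for $|x|\le1$. It holds because the series has nonnegative coefficients and equals one at $x=1$:
$$1-H\Big(\frac{1+x}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\min\Big\{x^2,\ \frac{x^2(1+x^2)}{2\ln2}\Big\}. \tag{14}$$

**Step 3 (part 1):** Take $L=k=1$ and $M=1$, so that $r=S$. Let $\tau=u/\delta$. The test channels with $\Gamma=\theta u$ are exactly those with
$$\Pr(U=1|S=1)=a+\delta\tau,\qquad\Pr(U=1|S=0)=a-\theta\tau,\qquad a\in[\theta\tau,1-\delta\tau].$$
One of them has $I(S;U)\le C_{\sf FB}/\rho$. To see this, mix an optimizer of $\Delta(C_{\sf FB}/\rho)$ with a constant channel, and use (12) and convexity.

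The mutual information is convex in $a$. With $\omega(p)=\log\frac p{1-p}$, its derivative at an interior point is
$$\theta\,\omega(a+\delta\tau)+\delta\,\omega(a-\theta\tau)-\omega(a).$$
The function $\omega$ is odd about $1/2$ and convex on $[1/2,1)$. Consider the following two points, whenever they are interior.

- At $a=\frac12$, the derivative is $\theta\omega(\frac12+\delta\tau)-\delta\omega(\frac12+\theta\tau)$, which is nonpositive because $\delta\le\theta$.
- At $a=\frac12+\theta\tau$, the derivative is nonnegative by Jensen's inequality.

Since $1-\delta\tau\ge\frac12$, the feasible interval meets $[\frac12,\frac12+\theta\tau]$, and some minimizer lies in the intersection. For that minimizer, both $m_F=1-\delta a+\theta u$ and $m_N=\theta+\delta a$ are at most $1-\delta/2+\theta u$.

Now put $\alpha=\theta/(1-\delta/2)$ and $\nu=\alpha\rho\le1$. Then $\nu\Gamma=\alpha G$, $\nu I(S;U)\le C_{\sf FB}$ and $\nu m_i\le\theta\rho+\alpha G$. This verifies (13).

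**Step 4 (part 2):** By part 1 we may assume $\delta>1/2$. We use repetition to bring the effective erasure probability near $1/2$.

Let $b=(\sqrt5-1)/2$, so that $b^2=1-b$. Let $L$ be the least positive integer with $\delta^L\le b$. Then $\delta^L\in[1-b,b]$. Take $k=1$ and let $M$ be the all-ones column. The rank $r$ is binary, with variance
$$v=\delta^L(1-\delta^L)\ge\sqrt5-2>0.236.$$
Set
$$\nu=\theta\rho(1+0.7u),\qquad\tau=\frac{0.4\,u}{v(1+0.7u)}\le\frac{0.4}{1.7\,v}<1.$$
Let $U$ be $r$ flipped with probability $(1-\tau)/2$. Then $\Gamma=v\tau$, so $\nu\Gamma=0.4\,G$.

The last condition of (13) holds because $m_i\le1$ and $\nu=\theta\rho+0.7G$. This number is the smaller coordinate of (4), so it is at most $\theta$. Hence
$$\nu L\le\theta L\le\ln(1/\delta^L)\le\ln\frac1{1-b}<1.$$
Finally, by (14) and (12),
$$\nu I(\mathbf S;U)\le\nu\tau^2\le\frac{0.16}{v^2}\,\theta\rho u^2<2.88\,\theta\rho u^2<\frac{2\theta\rho u^2}{\ln2}\le C_{\sf FB}.$$

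**Step 5 (part 3):** Here we use long groups, and the feedback describes their received ranks. Put $\epsilon=2u^{1/5}$, so that $\alpha=1-3\epsilon$. By part 2 we may assume $\epsilon\le1/5$. Part 1 gives a fraction of at least $1-\delta$, so we may also assume $\delta\ge2\epsilon$.

Let
$$L=\Big\lceil\frac{4\delta}{\theta\epsilon^4}\Big\rceil,\qquad k=\lfloor(1+\epsilon)\theta L\rfloor,\qquad\sigma^2=\delta\theta L.$$
These choices give
$$k-\theta L\ge\frac{\epsilon\theta L}2,\qquad k\le\frac{6\delta}{\epsilon^4},\qquad\sigma\ge\frac{2\delta}{\epsilon^2}\ge1.$$

Let $Z$ be the number of ones in $\mathbf S$. Let $Z_0$ be the rank deficiency of the first $\min\{Z,k\}$ selected rows of $M$. Then
$$0\le Z-r\le(Z-k)^++Z_0.$$
For uniformly random $M$, counting linear dependencies gives $\mathbb E(2^{Z_0}-1)\le1$. Since $j^2\le2(2^j-1)$ for integers $j\ge0$, we can fix $M$ with $\|Z_0\|_2\le\sqrt2\le\delta/\epsilon$.

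Next,
$$(Z-k)^+\le\frac{(Z-\theta L)^2}{4(k-\theta L)},\qquad\mathbb E(Z-\theta L)^4\le3\sigma^4+\sigma^2\le4\sigma^4.$$
Hence $\|(Z-k)^+\|_2\le\delta/\epsilon$, and $\|Z-r\|_2\le2\delta/\epsilon\le\epsilon\sigma$. The variance $v$ of $r$ is therefore at least $(1-\epsilon)^2\sigma^2$, which gives
$$\frac kv\le\frac{1+\epsilon}{(1-\epsilon)^2\delta}\le\frac2\delta. \tag{15}$$

Choose
$$\nu=\frac{\theta\rho}k,\qquad\lambda=\frac{2\alpha uk}v,\qquad\Pr(U=1|\mathbf S)=\frac{1+\lambda(r-\bar r)}2.$$
This is a valid channel, since $|\lambda(r-\bar r)|\le\lambda k\le24u/\epsilon^4\le\epsilon$. We have $\Gamma=\lambda v/2$, so $\nu\Gamma=\alpha G$. Also $\nu m_i\le\theta\rho$ and $\nu L\le\rho\le1$.

By (14) and (15),
$$\nu I(\mathbf S;U)\le\frac{\nu\lambda^2v(1+\epsilon^2)}{2\ln2}\le\frac{2\theta\rho u^2}{\delta\ln2}\cdot\frac{\alpha^2(1+\epsilon)(1+\epsilon^2)}{(1-\epsilon)^2}.$$
Since $\alpha\le(1-\epsilon)^3$, the last factor is at most $(1-\epsilon)^3(1-\epsilon^4)\le1$. By (12) the feedback constraint is met. This proves Theorem 2. ∎

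**Step 6 (Corollary 1):** Apply Claim 2 with $L=k=1$, $M=1$ and $U=S$. Then $m_F=1$, $m_N=1-\delta^2$ and $\Gamma=\delta\theta$. For $\nu=\min\{C_{\sf FB}/H(\delta),\ \theta/(1+\theta)\}>0$ we obtain
$$(R_F,R_N)=\big(\theta(1-\nu),\ \nu(1-\delta^2)\big)\in\mathcal C.$$
At this point, $\beta R_F+R_N-\beta\theta=\nu\theta(1+\delta-\beta)$. This is positive when $C_{\sf FB}<H(\delta)$, because then $D^*>0$.

For $C_{\sf FB}>0$, the lower bound in (6) is Claim 2 with $L=k=1$, $M=1$, $\nu=\theta/(1+\theta)$ and $R'_i=\nu m_i$. For $C_{\sf FB}=0$ it is time-sharing. For the upper bound, a pair with $G>0$ has $\rho<1/2$ and $G\le\rho\Delta(C_{\sf FB}/\rho)$. The last expression is nondecreasing in $\rho$, since $\Delta$ is concave and nonnegative. ∎

The numerical example in Section III uses (11) for its upper bound. Its lower bound uses (14) with $U$ equal to $S$ flipped with probability $0.41$.

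## VI. Proof of Theorem 3

**Overview:** A moment computation shows that an optimal linear code must treat $W_F$ statistically as if each bit were repeated until $\mathsf{Rx}_F$ receives it. This occupies a fraction $(1+\delta)/(2+\delta)$ of the slots. We then show that the slots carrying new directions of $W_N$ form essentially the complementary set, and that the feedback must reveal the state on both sets.

**Derivation:** We keep the notation of Section IV. Now $\psi(A)$ is the rank of $\{\mathbf a_t\}_{t\in A}$, and $\phi(A)$ is the rank of $\{\mathbf b_t\}_{t\in A}$.

Put $\rho=1/(2+\delta)$ and $R=(1-\delta^2)\rho$, so that $\theta-R=\theta\rho$. Since $\Lambda\le1-\delta^2$, Theorem 1 forces both rates to tend to $R$. Thus (7) holds with $\rho_F=\rho_N=\rho$. The rank $\psi$ is at most the length of $W_F$, so
$$\Psi(\mathcal F\cup A)\approx R\quad\text{for every random set }A. \tag{16}$$
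We repeatedly use the chain rule $\psi(A)=\sum_{t\in A}\psi(t|A_{<t})$.

**Step 1:** Define
$$e_t=\psi(t|\mathcal F_{<t})\in\{0,1\},\qquad\gamma_t=\mathbb E[\psi(t|\mathcal N_{<t})\mid S_F^n].$$
Here $e_t$ is a function of $S_F^{t-1}$, and $\gamma_t$ is a function of $K^{t-1}$.

Let $\mathcal N^1=\mathcal N,\mathcal N^2,\dots$ be independent copies of $\mathcal N$, independent of $S_F^n$. For $j\ge0$, put
$$\mathcal N^{(j)}=\mathcal N^1\cup\dots\cup\mathcal N^j,\qquad z_t^{(j)}=\psi\big(t\,|\,(\mathcal F\cup\mathcal N^{(j)})_{<t}\big).$$
A vector outside a sum of subspaces is outside each of them. Together with the chain rule and (16), this gives
$$\mathbb E[z_t^{(j)}\mid S_F^n]\le e_t\gamma_t^j,\qquad\langle z^{(j)}\rangle\approx\mu_j\triangleq\frac R{1-\delta^{j+1}}. \tag{17}$$

**Claim 3.** *We have $\langle\gamma\rangle\approx\rho$, and $\langle e\gamma^j\rangle\approx\mu_j$ for every fixed $j\ge0$.*

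*Proof.* The case $j=0$ is contained in (17), as $z_t^{(0)}=e_t$. For $j=1$,
$$\rho=\mu_1\lesssim\langle e\gamma\rangle\le\langle\gamma\rangle=\Psi(\mathcal N)/\theta\lesssim\rho.$$

For general $j$, note that the vectors $\mathbf a_t$ with $t\in\mathcal F$ and $e_t=1$ are linearly independent. Let $B_i$ be the set of such slots $t$ for which $\mathbf a_t\in\operatorname{span}\{\mathbf a_s:s\in\mathcal N^i_{\le t}\}$. Given $S_F^n$, such a slot is missing from $B_i$ with probability $\delta\gamma_t$, independently over $i$. Hence
$$\tfrac1n\mathbb E|B_1\cup\dots\cup B_j|=\theta\langle e(1-\delta^j\gamma^j)\rangle\approx R-\theta\delta^j\langle e\gamma^j\rangle.$$
For $j=1$ this is $\approx\theta\rho\approx\Psi(\mathcal N)$. So the span indexed by $B_i$ has expected codimension $o(n)$ in the span indexed by $\mathcal N^i$. Adding $j$ such spaces,
$$\Psi(\mathcal N^{(j)})\lesssim R-\theta\delta^j\langle e\gamma^j\rangle.$$
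On the other hand, the chain rule and submodularity give
$$\Psi(\mathcal N^{(j)})\ge(1-\delta^j)\langle z^{(j)}\rangle\approx R-\theta\delta^j\mu_j.$$
Thus $\langle e\gamma^j\rangle\lesssim\mu_j$. The reverse inequality follows from (17). ∎

The numbers $\mu_j$ are the moments of the measure on $[0,1]$ with mass $R\delta^i$ at each point $\delta^i$, $i\ge0$. By the Weierstrass approximation theorem, the measures $A\mapsto\langle e\,\mathbf 1\{\gamma\in A\}\rangle$ converge weakly to it.

Fix $\epsilon\in(0,\delta\theta/4)$ that is not a power of $\delta$, and let $T=\{t:\gamma_t<\epsilon\}$. The limit measure gives $[0,\epsilon)$ a mass of at most $R\epsilon/\theta\le\epsilon$. Claim 3 also gives $\langle(1-e)\gamma\rangle\approx0$. Therefore
$$\langle e\,\mathbf 1_T\rangle\lesssim\epsilon,\qquad\langle\gamma\,\mathbf 1_T\rangle\lesssim\epsilon^2. \tag{18}$$

**Step 2:** The variables $g_t,h_t$ of Section IV are now binary. Rewrite (8) as
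$$\Phi(\mathcal N)=(1-\delta^2)\langle g\rangle-\langle\delta Sh+\theta(1-S)(g-h)\rangle.$$
Since $\Phi(\mathcal N)\gtrsim R$ and $\langle g\rangle\lesssim\rho$, we obtain
$$\langle g\rangle\approx\rho,\qquad\langle Sh+(1-S)(g-h)\rangle\approx0. \tag{19}$$

**Claim 4.** *The expected fraction of slots with $t\in T$ and $g_t=0$ is at most $\epsilon+o(1)$.*

*Proof.* Let $\mathcal D=\{t\notin\mathcal F:g_t=1\}$ and $A=\mathcal N\setminus\mathcal D$. Every $\mathbf b_t$ with $t\notin\mathcal D$ lies in the span of $\{\mathbf b_s\}_{s\in\mathcal F}$, so $\phi(A)\le\phi(\mathcal F)$. For fixed states we also have $H(X_A)\le\phi(A)+\psi(A)$. Consequently,
$$I(W_N;X_{\mathcal N})=H(X_{\mathcal N})-\psi(\mathcal N)\le\phi(\mathcal F)+|\mathcal N\cap\mathcal D|-\big(\psi(\mathcal N)-\psi(A)\big).$$
The first two terms on the right have total normalized mean $\theta(1+\delta)\langle g\rangle\approx R$. Fano's inequality then forces $\Psi(\mathcal N)\approx\Psi(A)$.

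Let $\mathcal Q=\mathcal N\cup(\mathcal N^2\cap\mathcal D)$. By submodularity,
$$\psi(\mathcal Q)-\psi(\mathcal N)\le\psi\big(A\cup(\mathcal N^2\cap\mathcal D)\big)-\psi(A).$$
Given $S_F^n$, the set $A\cup(\mathcal N^2\cap\mathcal D)$ has the same law as $\mathcal N$. Hence $\Psi(\mathcal Q)\approx\Psi(\mathcal N)\approx\theta\rho$.

Given the past, slot $t$ belongs to $\mathcal Q$ with probability $\theta+\theta\delta^2g_t$. It belongs to $\mathcal F\cup\mathcal Q$ with probability $1-\delta^2+\theta\delta^2g_t$. Put $z_t=\psi(t|(\mathcal F\cup\mathcal Q)_{<t})\ge z_t^{(2)}$. The chain rule gives
$$\Psi(\mathcal Q)\ge\langle(\theta+\theta\delta^2g)z\rangle,\qquad\Psi(\mathcal F\cup\mathcal Q)=\langle(1-\delta^2+\theta\delta^2g)z\rangle.$$
By (16),
$$0\approx(1+\delta)\Psi(\mathcal Q)-\Psi(\mathcal F\cup\mathcal Q)\ge\theta\delta^3\langle gz^{(2)}\rangle.$$

By (17) and Claim 3, the difference $e_t\gamma_t^2-\mathbb E[z_t^{(2)}|S_F^n]$ is nonnegative and has vanishing average. As $g_t$ is a function of $S_F^n$, we get $\langle ge\gamma^2\rangle\approx0$, and hence $\langle ge\,\mathbf 1_{T^c}\rangle\approx0$. The expected fraction of slots with $t\notin T$ or $g_t=1$ is thus at least
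$$\langle e\,\mathbf 1_{T^c}\rangle+\langle g\rangle-\langle ge\,\mathbf 1_{T^c}\rangle\gtrsim\frac R\theta-\epsilon+\rho=1-\epsilon.\qquad∎$$

**Step 3:** We now recover the states from the feedback. The set $T$ is a function of $K^n$. Define
$$\bar h_t=\mathbb E\big[\psi(t\,|\,\mathcal N_{<t}\cup\mathcal F_{>t}\cup T)\mid S_F^n\big]\in[0,\gamma_t].$$
This is a function of $K^n$ and $\mathcal F_{>t}\setminus T$.

The telescoping identity (10), applied to $A\mapsto\psi(A\cup T)$, gives
$$\langle(S-\theta)\bar h\rangle=\Psi(\mathcal F\cup T)-\Psi(\mathcal N\cup T)\gtrsim R-\theta\rho-\epsilon^2=\delta\theta\rho-\epsilon^2.$$
Here we used (16), (18) and $\Psi(\mathcal N\cup T)\le\Psi(\mathcal N)+\langle\gamma\mathbf 1_T\rangle$.

We also have $\langle(S-\theta)S\gamma\rangle=\delta\theta\langle\gamma\rangle\approx\delta\theta\rho$, and pointwise $(S-\theta)(S\gamma-\bar h)\ge\delta\theta|S\gamma-\bar h|$. Subtracting,
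$$\langle|S\gamma-\bar h|\rangle\lesssim\frac{\epsilon^2}{\delta\theta}. \tag{20}$$

Estimate $S_F[t]$ as follows.

- If $t\notin T$, use $\mathbf 1\{\bar h_t>\gamma_t/2\}$. An error implies $|S_F[t]\gamma_t-\bar h_t|\ge\epsilon/2$.
- If $t\in T$ and $g_t=1$, use $1-h_t$.

Let $E_t$ indicate an error, with $E_t=0$ in all other slots. By (19) and (20), $\langle E\rangle\lesssim2\epsilon/(\delta\theta)<1/2$.

Given $K^n$ and $E^n$, the states outside $T$ can be recovered one at a time, starting from the last slot. If $S_N^n$ and $S_F^{t-1}$ are given as well, then $g_t$ and $h_t$ are known. So $S_F[t]$ is determined unless $t\in T$ and $g_t=0$. That event is a function of $S_F^{t-1}$ and is therefore independent of $S_F[t]$. By Claim 4,
$$\begin{aligned}
nH(\delta)=H(S_F^n|S_N^n)&\le H(K^n)+H(E^n)+\sum_tH(S_F[t]\mid S_F^{t-1},K^n,E^n,S_N^n)\\
&\le n\Big(C_{\sf FB}+H\Big(\frac{2\epsilon}{\delta\theta}\Big)+\epsilon H(\delta)\Big)+o(n).
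\end{aligned}$$
Letting $n\to\infty$ and then $\epsilon\to0$ yields $C_{\sf FB}\ge H(\delta)$. ∎

## References

[1] A. Vahid, "Distortion-based outer-bounds for channels with rate-limited feedback," arXiv:2105.03581, 2021.

[2] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback – capacity and algorithms," in *Proc. NetCod*, 2009.

[3] S.-C. Lin, I.-H. Wang, and A. Vahid, "Capacity of broadcast packet erasure channels with single-user delayed CSI," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[4] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the no feedback capacity for a large class of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[5] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[6] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

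[7] M. Heindlmaier and S. Saeedi Bidokhti, "Capacity regions of two-receiver broadcast erasure channels with feedback and memory," arXiv:1612.01487, 2016.

[8] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[9] R. Tandon, S. A. Jafar, and S. Shamai, "Minimum CSIT to achieve maximum degrees of freedom for the MISO BC," arXiv:1211.4254, 2012.

[10] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
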